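# Sensor Budgets in Randomized Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fusion center that decides among $M$ hypotheses by sampling one randomly drawn sensor at a time, and we ask how many distinct sensors it needs. Srivastava, Plarre and Bullo obtained the answer $M$ for generic sensors, from a formula that is in general only an upper bound on the decision time when $M\ge3$. For the true decision time, we show that the sharp answer is $M(M-1)$. Our main theorem shows that every budget of $m\ge M-1$ sensors reproduces all the conditioned decision times of any stationary policy within a factor $1+O(\kappa M/(m-M+2))$. The regularity parameter $\kappa$ equals $2$ for Gaussian sensors. The bound has the optimal order at $m=M$ for the worst case decision time, and for $2M\le m\le 10^{-4}M^2$ for both the worst case and the average decision times.

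## I. INTRODUCTION

A sensor that is sampled with positive probability, however small, has to be installed and maintained. The designer of a detection system therefore needs to know how many sensors the fastest policy uses, and how much time is lost when fewer are available.

Sequential tests go back to Wald [2]. Baum and Veeravalli [3] analyzed the Multi-hypothesis Sequential Probability Ratio Test (MSPRT), and Chernoff [4] added a choice among experiments. Naghshvar and Javidi [5] characterized the asymptotically optimal cost of non-adaptive sequential policies, with no limit on the number of experiments used.

The closest work on sensor selection is that of Srivastava, Plarre and Bullo [1]. Their main conclusion is that, for generic sensors, a policy minimizing the average decision time observes at most $M$ sensors. Bai et al. [6] treat the binary problem with usage constraints. Ye et al. [7] select low-cost sets of sources for Bayesian learning. These works do not bound the delay caused by a budget on the number of sensors.

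The best earlier bound on this delay that we know of comes from spectral sparsification [8]. For Gaussian sensors and $m\ge M$, [9, Lemma 3.6] yields the factor $(1-\sqrt{(M-1)/m})^{-2}$. This is of order $M^2$ at $m=M$, and it needs order $M/\varepsilon^2$ sensors to reach $1+\varepsilon$. The $\ell_1$ results [10], [11] have the same dependence on $\varepsilon$.

Our proofs borrow several ideas. Sparsification by repeated partial coloring is due to Reis and Rothvoss [12], and we use the coloring lemma of Lovett and Meka [13]. Discrepancy has been used to replace $\varepsilon^{-2}$ by $\varepsilon^{-1}$ in other problems [14], [15]. Our routing lemma is a deterministic form of the Thorup–Zwick hierarchy [16]. Our determinant lemma is a nonuniform form of the local search argument for D-optimal designs [17].

In this paper we correct the bound of [1] and extend it to a trade-off between sensors and time. Throughout, $c$ and $C$, with or without subscripts, are positive absolute constants. Our contributions are:

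1. Exact optimality needs at most $M(M-1)$ sensors, with no genericity assumption. On an open set of instances all of them are needed, even to come within a prescribed factor of the optimum (Theorem 1).
2. For $\kappa$-regular sensors and every $m\ge M-1$, some $m$ sensors match all the conditioned decision times of a given policy within the factor
$$1+\frac{C\kappa M}{m-M+2}$$
(Theorem 2). For Gaussian sensors this improves $M^2$ to $M$, and $M/\varepsilon^2$ to $M/\varepsilon$. It also covers asymmetric Kullback-Leibler distances.
3. The worst case decision time can grow by a factor $c\kappa M$ when only $M$ sensors are allowed. The budget that guarantees a factor $1+\varepsilon$ is $\Theta(\min\{M^2,\kappa M/\varepsilon\})$ (Theorem 3 and Corollary 1).

Section II states the model and Section III collects tools. Section IV derives the decision time and defines regularity. Section V treats optimal selection, Section VI gives the examples that establish sharpness, and Section VII concludes.

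## II. PROBLEM SETUP

We use the model of [1].

1. There are $M\ge2$ hypotheses $H_k$, $k\in V=\{0,\dots,M-1\}$, with positive prior probabilities, and there are $n$ sensors.
2. Under $H_k$, a measurement of sensor $s$ has density $f_s^k$. Measurements may be vectors, and they are independent given the hypothesis.
3. A measurement of sensor $s$ takes time $T_s>0$.
4. At each step a sensor is drawn independently according to a fixed vector $q$ in the probability simplex $\Delta_{n-1}$. The policy *uses* the sensors with $q_s>0$.
5. The fusion center runs the MSPRT, which stops once some posterior probability exceeds $1/(1+\eta)$. We study the limit $\eta\to0$.

## III. PRELIMINARIES

### A. Arrays and the Kullback-Leibler distance

An *array* is a function $F:V\times V\to\mathbb R$ with $F(k,k)=0$. For ordered pairs $e=(a,b)$ and $e'=(a',b')$, let
$$F[e,e']=F(a,b')-F(a,a')-F(b,b')+F(b,a').$$
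For squared metrics this is, up to a factor, the bracket of Berg and Nikolaev [18]. Given a nonnegative function $u$ on pairs, we call $F$ *$u$-bounded* if
$$|F(e)|\le u(e)^2\quad\text{and}\quad |F[e,e']|\le u(e)u(e')\qquad\text{for all }e,e'.$$

We call $h$ *Euclidean* if $h(k,j)=\|z^k-z^j\|$ for some points $z^k$ in a Hilbert space. In that case $h^2[e,e']=2\langle z^a-z^b,z^{a'}-z^{b'}\rangle$, so $h^2/2$ is $h$-bounded.

The Kullback-Leibler distances $D_s(k,j)=\int f_s^k\log(f_s^k/f_s^j)$ are assumed finite. They form an array with
$$D_s[e,e']=\int (f_s^a-f_s^b)\log\frac{f_s^{a'}}{f_s^{b'}}.\tag{1}$$

The next lemma iterates the usual three-point identity.

**Lemma 1 (Telescoping).** *If $e_1,\dots,e_t$ are the consecutive steps of a walk from $k$ to $j$, then every array satisfies*
$$F(k,j)=\sum_l F(e_l)+\sum_{i<l}F[e_i,e_l].$$

*Proof.* Write $e_l=(v_{l-1},v_l)$. Then $\sum_{i<l}F[e_i,e_l]=F(v_0,v_l)-F(v_0,v_{l-1})-F(e_l)$ for each $l$. Sum over $l$. ∎

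### B. Partial coloring

**Lemma 2 (Lovett and Meka).** *Let $v_1,\dots,v_t\in\mathbb R^I$ and $\lambda_1,\dots,\lambda_t\ge0$ satisfy $\sum_i e^{-\lambda_i^2/16}\le |I|/16$. Then some $\sigma\in[-1,1]^I$ has at least $|I|/2$ entries equal to $\pm1$ and satisfies $|\langle\sigma,v_i\rangle|\le\lambda_i\|v_i\|_2$ for all $i$.*

This is [13, Theorem 4] started at the origin, with its approximation parameter sent to zero by compactness.

## IV. SEQUENTIAL TESTS WITH SWITCHING SENSORS

### A. Decision time

We describe a policy by its time shares $x_s=q_sT_s/(q\cdot T)$. The map $q\mapsto x$ is a bijection of the simplex that preserves the set of sensors used. Define
$$R_x(k,j)=\sum_s x_s\frac{D_s(k,j)}{T_s},\qquad g^k(x)=\frac1{\min_{j\ne k}R_x(k,j)},$$
with $1/0=\infty$.

**Lemma 3 (Expected decision time).** *If all off-diagonal entries of $R_x$ are positive, the decision time $T_d$ satisfies $\mathbb E[T_d\mid H_k]/|\log\eta|\to g^k(x)$.*

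*Proof.* For i.i.d. observations, the expected sample size of the MSPRT under $H_k$ is asymptotic to $|\log\eta|$ divided by the least Kullback-Leibler distance from $H_k$ to another hypothesis [3, Theorem 5.1]. Here the pairs (sensor, measurement) are i.i.d. with density $q_sf_s^k(y)$, and their distances are $\sum_sq_sD_s(k,j)$. By Wald's identity, the expected time is $q\cdot T$ times the expected sample size. ∎

This expression agrees with [5]. Lemmas 3 and 4 of [1] have $\sum_sq_s\min_jD_s(k,j)$ in place of $\min_j\sum_sq_sD_s(k,j)$. The two coincide for $M=2$. For $M\ge3$ the former can be strictly smaller, because different sensors may rule out different alternatives.

The average and the worst case decision times are
$$J_{\rm av}=\frac1M\sum_kg^k,\qquad J_{\rm wc}=\max_kg^k.$$

### B. Regular sensors

Let $\kappa\ge2$. Sensor $s$ is *$\kappa$-regular* if there is a Euclidean $h_s$ such that
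$$h_s(e)^2\le D_s(e),\qquad |D_s[e,e']|\le\kappa\,h_s(e)h_s(e')\qquad\text{for all }e,e'.\tag{2}$$
Since $D_s(e)\le D_s[e,e]$, this implies $D_s\le\kappa h_s^2$. Hence $D_s/\kappa$ is $h_s$-bounded.

**Lemma 4 (Regularity of common sensors).**

1. *Suppose the densities of a sensor belong to an exponential family, and the Hessian of the log-partition function lies between $\Sigma\succ0$ and $\beta\Sigma$ on the convex hull of their natural parameters. Then the sensor is $2\beta$-regular. In particular, a Gaussian sensor whose covariance does not depend on the hypothesis is $2$-regular.*
2. *A sensor whose likelihood ratios are at most $\Lambda$ is $4\sqrt\Lambda$-regular.*
3. *Every sensor is $\kappa$-regular for some finite $\kappa$.*

*Proof.* For the first statement, let $\vartheta_k$ be the natural parameters and take $z^k=\Sigma^{1/2}\vartheta_k/\sqrt2$. Taylor's formula gives $D\ge h^2$. The bracket (1) equals $(\vartheta_a-\vartheta_b)^{\mathsf T}\bar H(\vartheta_{a'}-\vartheta_{b'})$ for an averaged Hessian $0\preceq\bar H\preceq\beta\Sigma$, which gives (2).

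For the second, take $z^k=\sqrt{f^k}\in L^2$. The inequality $h^2\le D$ is standard. Pointwise,
$$|f^a-f^b|\le2\sqrt{\max_kf^k}\;|z^a-z^b|,\qquad \Big|\log\frac{f^{a'}}{f^{b'}}\Big|\le\frac{2|z^{a'}-z^{b'}|}{\sqrt{\min_kf^k}}.$$
Insert these in (1) and apply the Cauchy–Schwarz inequality.

For the third, assign small multiples of orthonormal vectors to the distinct densities. The bracket (1) vanishes whenever $h(e)h(e')=0$, and there are finitely many pairs. ∎

## V. OPTIMAL SENSOR SELECTION

We first ask for exact optimality. We then treat budgets that are large multiples of $M$, and finally budgets close to $M$. Inequalities between arrays are entrywise.

### A. Scenario I (Exact optimality)

**Lemma 5 (Rare-event sensors).** *Let $\varphi,\psi\in\mathbb R_{\ge0}^V$ satisfy $\varphi_k\psi_k=0$ for all $k$. Consider a binary sensor with success probability $\lambda_k=\delta(\varphi_k+\delta)e^{-\psi_k/\delta}$ under $H_k$. Then $D(k,j)\to\varphi_k\psi_j$ as $\delta\downarrow0$.*

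*Proof.* We have
$$D(k,j)=\lambda_k\log\frac{\lambda_k}{\lambda_j}+O(\delta)=(\varphi_k+\delta)e^{-\psi_k/\delta}(\psi_j-\psi_k)+O\big(\delta\log\tfrac1\delta\big).$$
If $\psi_k=0$, the limit is $\varphi_k\psi_j$. If $\psi_k>0$, the limit is $0$, and $\varphi_k=0$. ∎

**Theorem 1 (Optimal number of sensors).**

1. *For every policy $x$ there is a policy $x'$ that uses at most $M(M-1)$ sensors and has $R_{x'}\ge R_x$.*
2. *For every $M\ge2$ and $\Lambda>1$, there is a nonempty open set of instances with $M(M-1)$ binary sensors on which every policy that omits a sensor has $J>\Lambda\min J$. This holds for both $J=J_{\rm av}$ and $J=J_{\rm wc}$.*

*Proof.* The first statement is the classical Carathéodory argument. We may assume $R_x\ne0$. Minimize $\sum_sw_s$ over $w\ge0$, subject to the $M(M-1)$ equations $\sum_sw_sD_s/T_s=R_x$. A basic optimal solution has at most $M(M-1)$ nonzero entries, and its total mass is at most one. Normalizing it gives $x'$.

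For the second, take $T_s=1$ and one sensor for each ordered pair $(a,b)$ with $a\ne b$. Let it be the sensor of Lemma 5, with $\varphi$ the indicator of $a$ and $\psi$ the indicator of $b$. Put $n=M(M-1)$ and $\xi=1/(2nM\Lambda)$.

For small $\delta$, the array $D_s/T_s$ exceeds $1/2$ at its own pair and is below $\xi$ elsewhere. These conditions are open in the success probabilities and the processing times. Under them, the uniform policy has $g^k<2n$ for all $k$. A policy that omits $(a,b)$ has $g^a>1/\xi$, and so $J_{\rm wc}\ge J_{\rm av}>2n\Lambda$. ∎

For $M=2$, Theorem 1 gives an optimal policy with two sensors without the genericity assumption of [1]. The same linear program, with one equation for each $k$, shows that the objective written in [1] always has a minimizer with at most $M$ sensors. For the true decision time and $M\ge3$, no genericity assumption can give the bound $M$.

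### B. Scenario II (Large budgets)

For the rest of this section all sensors are $\kappa$-regular, and we use only (2). After dividing $D_s$ by $T_s$ and $h_s$ by $\sqrt{T_s}$, we may assume $T_s=1$. For a policy $w$, define the pseudometric
$$d_w(e)=\Big(\sum_sw_sh_s(e)^2\Big)^{1/2},\qquad\text{so that}\qquad d_w^2\le R_w\le\kappa d_w^2.\tag{3}$$

We first route all pairs of hypotheses through $O(M)$ of them.

**Lemma 6 (Routing).** *Let $d$ be a pseudometric on $V$, and let $K\ge2$ be an integer. There are finitely many sets $E_0,E_1,\dots$ of ordered pairs, with $|E_i|\le2K^{1-i}M$, such that every pair $(k,j)$ is joined by a walk of the following kind. Each step is assigned a level, and there are at most two steps of each level. A step $a$ of level $i$ belongs to $E_i$ and satisfies $d(a)\le2\cdot5^id(k,j)$.*

*Proof.* Set $V_0=V$. If $|V_i|\le K$, let $E_i$ contain all ordered pairs in $V_i$, and stop.

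Otherwise, for $v\in V_i$ let $B(v)$ consist of $K$ nearest points to $v$ in $V_i$, including $v$. Let $\rho(v)$ be the largest distance from $v$ to a point of $B(v)$. Scan $V_i$ in nondecreasing order of $\rho$. Put $v$ in $V_{i+1}$ if $B(v)$ is disjoint from $B(v')$ for every previously selected $v'$. Then $|V_{i+1}|\le|V_i|/K$, and every $v\in V_i$ has a parent $\pi(v)\in V_{i+1}$ with $d(v,\pi(v))\le2\rho(v)$. Let $E_i$ join each $v$, in both directions, to the other points of $B(v)\cup\{\pi(v)\}$. Thus $|E_i|\le2K|V_i|$.

Start from $(k_0,j_0)=(k,j)$. If $k_i=j_i$, stop. If $(k_i,j_i)\in E_i$, use this step and stop. Otherwise $\rho(k_i),\rho(j_i)\le d(k_i,j_i)$. Set $k_{i+1}=\pi(k_i)$ and $j_{i+1}=\pi(j_i)$, and use the steps $(k_i,k_{i+1})$ and $(j_{i+1},j_i)$, omitting trivial ones. Both have length at most $2d(k_i,j_i)$, so $d(k_{i+1},j_{i+1})\le5d(k_i,j_i)$. The length bound follows by induction. ∎

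The next lemma discards a fixed fraction of the sensors. Its first case serves this scenario, and its second serves Scenario III.

**Lemma 7 (One round of removal).** *Let the policy $w$ use $N\ge64$ sensors. Consider either of two cases:*

- *(a) $\theta=\infty$ and $\varepsilon_0=M/N$;*
- *(b) $0<\theta<\infty$ and $\varepsilon_0=\theta^{2/5}(M/N)^{1/5}$.*

*For each sensor $s$ and each $\ell\in\mathbb Z$, let $F_s^\ell$ and $G_s^\ell$ be $u_s^\ell$-bounded arrays, where $(u_s^\ell)^2=\min\{w_sh_s^2,\theta4^\ell\}$. Then there is $\sigma\in[-1,1]^n$ such that:*

1. *$\sigma_s=0$ unless $0<w_s\le4/N$;*
2. *the weights $w'_s=(1+\sigma_s)w_s$ form a policy that uses at most $7N/8$ sensors;*
3. *whenever $2^{\ell-1}<d_w(e)\le2^\ell$,*
$$\Big|\sum_s\sigma_sF_s^\ell(e)\Big|\le C_1\varepsilon_0\,d_w(e)^2,$$
*and the same bound holds for $G$.*

*Proof.* Let $p=1$ in case (a) and $p=5$ in case (b). Factors raised to the power $p-1$ are read as $1$ in case (a). Put $Q=20^5$ and $K=50Q$, and apply Lemma 6 to $d=d_w$.

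Consider the finitely many $\ell$ that occur in the third statement. An *item* is a triple $\alpha=(i,a,\ell)$ with $a\in E_i$ and $d(a)\le2\cdot5^i2^\ell$. Set $b_s(\alpha)=u_s^\ell(a)^2/4^\ell$. Then
$$b_s(\alpha)\le\theta,\qquad\sum_sb_s(\alpha)\le d(a)^2/4^\ell\le4\cdot25^i.\tag{4}$$
For fixed $(i,a)$, the sum of $d(a)^2/4^\ell$ over the admissible $\ell$ is at most $6\cdot25^i$, by comparison with a geometric series. Hence the loads $L_s=\sum_\alpha Q^ib_s(\alpha)$ satisfy
$$\sum_sL_s\le12KM\sum_{i\ge0}(25Q/K)^i=24KM.$$
Let $I$ be the set of sensors with $0<w_s\le4/N$ and $L_s\le96KM/N$. Markov's inequality gives $|I|\ge N/2$. We set $\sigma_s=0$ outside $I$.

For items $\alpha=(i,a,\ell)$ and $\alpha'=(i',a',\ell)$ with the same $\ell$, form the vector
$$v=\big(2^{i+i'}4^{-\ell}F_s^\ell[a,a']\big)_{s\in I}.$$
When $\alpha=\alpha'$, also form $v=(4^{i-\ell}F_s^\ell(a))_{s\in I}$. Do the same for $G$.

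Each of these vectors satisfies $\|v\|^2\le4^{i+i'}P$, where $P=\sum_{s\in I}b_s(\alpha)b_s(\alpha')$. By (4), $P\le4\theta\,5^{i+i'}$. Therefore $\|v\|^{2p}\le(4\theta)^{p-1}Q^{i+i'}P$, and summing gives
$$\sum_v\|v\|^{2p}\le4(4\theta)^{p-1}\sum_{s\in I}L_s^2\le C_2|I|\,\varepsilon_0^{2p}.$$

Give each nonzero $v$ the threshold $\lambda_v=C_3\varepsilon_0/\|v\|$. Since $e^{-t}\le p!\,t^{-p}$ for $t>0$, a large enough $C_3$ makes $\sum_ve^{-\lambda_v^2/16}\le|I|/32$. Add the vector $(w_s)_{s\in I}$ with threshold $0$, which contributes $1\le|I|/32$.

Lemma 2 now gives $\sigma$ with $\sum_s\sigma_sw_s=0$ and $|\langle\sigma,v\rangle|\le C_3\varepsilon_0$ for all $v$. At least $N/4$ of its entries are $\pm1$. After replacing $\sigma$ by $-\sigma$ if necessary, at least $N/8$ entries are $-1$. This proves the first two statements.

For the third, take the walk for $e$ from Lemma 6, and let $i_1,\dots,i_t$ be the levels of its steps. Every step forms an item with this $\ell$, and $\sum_l2^{-i_l}\le4$. By Lemma 1,
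$$\Big|\sum_s\sigma_sF_s^\ell(e)\Big|\le C_3\varepsilon_04^\ell\Big(\sum_l2^{-i_l}\Big)^2\le64C_3\varepsilon_0\,d(e)^2.$$
The same computation applies to $G$. ∎

We assume $C_1\ge1$ and fix an integer $C_0\ge64C_1$.

**Lemma 8 (Large budgets).** *Let $m\ge C_0M$. For every policy $x$ there is a policy $w$ that uses at most $m$ sensors and satisfies*
$$d_w^2\ge\tfrac12d_x^2,\qquad R_x\le\Big(1+\frac{32C_1\kappa M}{m}\Big)R_w.$$

*Proof.* Start from $w^0=x$. While $w^j$ uses $N_j>m$ sensors, obtain $w^{j+1}$ from Lemma 7(a), with $F_s^\ell=w_s^jD_s/\kappa$ and $G_s^\ell=w_s^jh_s^2/2$. Writing $d_j=d_{w^j}$, we get
$$|d_{j+1}^2-d_j^2|\le\frac{2C_1M}{N_j}d_j^2,\qquad|R_{w^{j+1}}-R_{w^j}|\le\frac{C_1\kappa M}{N_j}d_j^2.$$
At pairs where $d_j=0$, both sides vanish.

The numbers $N_j$ decrease geometrically and exceed $m$, so $\sum_jM/N_j\le8M/m$. The relative changes in $d_j^2$ therefore sum to at most $1/4$, and $d_x^2/2\le d_j^2\le2d_x^2$ throughout. By (3), the final policy $w$ has $d_x^2\le2R_w$. Hence
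$$R_x\le R_w+\frac{16C_1\kappa M}{m}d_x^2\le\Big(1+\frac{32C_1\kappa M}{m}\Big)R_w.\qquad∎$$

### C. Scenario III (Budgets close to the number of hypotheses)

Once fewer than $C_0M$ sensors remain, the error in Lemma 7(a) is too large. We continue the removal for those pairs whose information is spread over many sensors. Every other pair has a single sensor that is informative for it. The following lemma replaces all such sensors by about $M$ of them.

**Lemma 9 (Penalized determinants).** *Let $A_s$ be finitely many positive semidefinite matrices of order $M-1$, and let $p_s\in(0,1]$. There is an index set $S$ such that*
$$|S|\le M-1+\sum_sp_s\qquad\text{and}\qquad p_tA_t\preceq\sum_{s\in S}A_s\quad\text{for every }t.$$

*Proof.* For $\zeta>0$, choose $S$ to maximize $\det(Y)\prod_{s\in S}p_s$, where $Y=\zeta\,\mathrm{Id}+\sum_{s\in S}A_s$. For an index $t$, let $\mu_i\ge0$ be the eigenvalues of $Y^{-1}A_t$.

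If $t\notin S$, comparison with $S\cup\{t\}$ gives $\prod_i(1+\mu_i)\le1/p_t$. Hence $p_tA_t\preceq Y$. This also holds trivially for $t\in S$.

If $t\in S$, then all $\mu_i<1$, and comparison with $S\setminus\{t\}$ gives
$$1-\operatorname{tr}(Y^{-1}A_t)\le\prod_i(1-\mu_i)\le p_t.$$
Sum over $t\in S$. The traces add up to at most $M-1$, which gives the bound on $|S|$. Finally, let $\zeta\to0$ along a sequence on which $S$ is constant. ∎

**Lemma 10 (Small budgets).** *Let $M-1\le m<C_0M$ and $r=m-M+1$. For every policy $x$ there is a policy $x'$ that uses at most $m$ sensors and satisfies*
$$d_{x'}^2\ge c_1\frac{r+1}{M}d_x^2.$$

*Proof.* Only pairs with $d_x(e)>0$ matter, and we may assume that one exists. Fix an absolute constant $\tau\in(0,1/8]$ such that
$$(2C_1\tau^{2/5}+\tau)\sum_{j\ge0}(7/8)^{j/20}\le\tfrac12.\tag{5}$$

*Step 1: further rounds of removal.* Let $w^0$ be given by Lemma 8 with budget $C_0M$. Write $N_j$ for the number of sensors used by $w^j$, and put $\nu_j=N_j/(C_0M)$ and $d_j=d_{w^j}$.

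While $N_j\ge64$ and $N_j>r/2$, obtain $w^{j+1}$ from Lemma 7(b). Use $\theta=\tau\nu_j^{5/8}$ and $F_s^\ell=G_s^\ell=W_s^\ell/2$, where
$$W_s^\ell=\theta4^\ell\Big(1-\exp\Big(-\frac{w_s^jh_s^2}{\theta4^\ell}\Big)\Big).$$
The Gaussian kernel is positive semidefinite, so $\sqrt{W_s^\ell}$ is Euclidean [19]. Also $W_s^\ell\le\min\{w^j_sh_s^2,\theta4^\ell\}$. Thus $W_s^\ell/2$ is $u_s^\ell$-bounded, as required. Note that $\nu_j\le(7/8)^j$.

Let $j^*$ be the final index. There are two possible endings:

- If $N_{j^*}\le r/2$, set $\mathcal J=\{0,\dots,j^*-1\}$ and $\bar w=w^{j^*}$.
- Otherwise $N_{j^*}<64$, and we set $\mathcal J=\{0,\dots,j^*\}$ and $\bar w=0$.

In both endings, $\bar w$ has at most $\lfloor r/2\rfloor$ nonzero entries, and $N_j\ge(r+1)/2$ for all $j\in\mathcal J$.

*Step 2: each pair is preserved or caught.* Say that a sensor $s$ *catches* the pair $e$ at $j\in\mathcal J$ if
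$$0<w_s^j\le64/N_j\qquad\text{and}\qquad w_s^jh_s(e)^2\ge\tau^2\nu_j^{3/4}d_j(e)^2.$$
Suppose that $j<j^*$, that $2^{\ell-1}<d_j(e)\le2^\ell$, and that $e$ is not caught at $j$. For every $s$ with $\sigma_s\ne0$, the inequality $0\le t-(1-e^{-t})\le t^2$ gives
$$0\le w_s^jh_s(e)^2-W_s^\ell(e)\le\tau\nu_j^{1/8}\,w_s^jh_s(e)^2.$$
In this round $\varepsilon_0\le\tau^{2/5}\nu_j^{1/20}$. Combining the two estimates,
$$d_{j+1}(e)^2\ge\big(1-(2C_1\tau^{2/5}+\tau)\nu_j^{1/20}\big)d_j(e)^2.$$

By (5), $d_j(e)^2\ge d_0(e)^2/2\ge d_x(e)^2/4$ as long as $e$ has not been caught before $j$. If $e$ is first caught at $j$, by the sensor $t$, it follows that
$$h_t(e)^2\ge\frac{\tau^2}{256}N_j\nu_j^{3/4}d_x(e)^2.\tag{6}$$

In the second ending, every pair is caught at $j^*$ at the latest, because the largest term of $d_{j^*}(e)^2$ is at least $1/64$ of the sum. A pair that is never caught therefore belongs to the first ending, and it satisfies
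$$\sum_s\bar w_sh_s(e)^2\ge d_x(e)^2/4.\tag{7}$$

*Step 3: replacing the catching sensors.* Let $\Gamma=\sum_{j\ge0}(7/8)^{j/8}$ and $\beta_j=\nu_j^{1/8}/\Gamma$, so that $\sum_j\beta_j\le1$. Define
$$y_s=\sum_{j\in\mathcal J:\,w_s^j>0}\frac{\beta_j}{N_j},\qquad p_s=\min\Big\{1,\frac{r+1}2y_s\Big\}.$$
Then $\sum_sy_s\le1$ and $\sum_sp_s\le(r+1)/2$.

For $y_s>0$, let $A_s$ be $y_s$ times the Gram matrix of the vectors $z_s^k-z_s^0$, $1\le k\le M-1$, where the points $z_s^k$ realize $h_s$. Each number $y_sh_s(e)^2$ is the quadratic form of $A_s$ at a vector that depends only on $e$. Lemma 9 therefore gives a set $S$ with $|S|\le M-1+\lfloor(r+1)/2\rfloor$ and
$$\sum_{s\in S}y_sh_s(e)^2\ge p_ty_th_t(e)^2\qquad\text{for all }t\text{ and }e.$$

Suppose $e$ is first caught at $j$ by $t$. Then $y_t\ge\beta_j/N_j$. Also $p_t\ge(r+1)\beta_j/(2N_j)$, because this number is at most one. Using (6) and $\beta_j^2\nu_j^{3/4}=\nu_j/\Gamma^2$, we obtain
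$$\sum_{s\in S}y_sh_s(e)^2\ge\frac{\tau^2}{512\,\Gamma^2C_0}\cdot\frac{r+1}M\,d_x(e)^2.\tag{8}$$

Add $\bar w$ to the restriction of $y$ to $S$. The resulting vector has mass at most $2$, and its number of nonzero entries is at most
$$M-1+\lfloor(r+1)/2\rfloor+\lfloor r/2\rfloor=m.$$
Let $x'$ be its normalization. Every pair satisfies (7) or (8). Since $r+1\le C_0M$, the lemma follows. ∎

**Theorem 2 (Decision time under a sensor budget).** *There is an absolute constant $C$ with the following property. Suppose all sensors are $\kappa$-regular, with arbitrary processing times, and let $m\ge M-1$. For every policy $x$ there is a policy $x'$ that uses at most $m$ sensors and satisfies*
$$g^k(x')\le\Big(1+\frac{C\kappa M}{m-M+2}\Big)g^k(x)\qquad\text{for every }k\in V.$$
*In particular, the optimal conditioned, worst case and average decision times can each be attained within this factor by $m$ sensors.*

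*Proof.* If $m\ge C_0M$, apply Lemma 8 and note that $m-M+2\le m$. Otherwise, Lemma 10 and (3) give
$$R_x\le\kappa d_x^2\le\frac{\kappa M}{c_1(m-M+2)}R_{x'}.$$
In either case, take the minimum over $j\ne k$ and invert. ∎

The condition $m\ge M-1$ is necessary. Take Gaussian sensors $s=1,\dots,M-1$, where sensor $s$ has mean $1$ under $H_s$ and mean $0$ otherwise. A policy that omits $s$ cannot distinguish $H_s$ from $H_0$.

## VI. EXAMPLES

All processing times in this section equal one. We write $t_\pm=\max\{\pm t,0\}$.

**Lemma 11 (Test sensors).** *Let $\kappa\ge2$, $B=(\kappa-2)/3$, and $z,\zeta\in\mathbb R^V$. The array*
$$D(k,j)=(z_k-z_j)^2+(\zeta_k-\zeta_j)^2+B\,(z_kz_j)_-\tag{9}$$
*is a limit of Kullback-Leibler arrays of $\kappa$-regular sensors. For $\kappa=2$ it is attained by a Gaussian sensor.*

*Proof.* Observe a Gaussian vector with identity covariance and mean $\sqrt2(z_k,\zeta_k)$. Let $h$ be the distance between the points $(z_k,\zeta_k)$. If $B>0$, also observe two independent bits from Lemma 5, with $(\varphi,\psi)=(Bz_+,z_-)$ and $(\varphi,\psi)=(Bz_-,z_+)$. Distances add over independent components, so $D\ge h^2$ and the limit is (9).

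The bracket of the array $\varphi_k\psi_j$ is $(\varphi_a-\varphi_b)(\psi_{b'}-\psi_{a'})$. In the limit, the two bits therefore contribute at most $2B|z_a-z_b||z_{a'}-z_{b'}|$ in absolute value. By (1), their contribution is exactly zero for every $\delta$ if $z_a=z_b$ or $z_{a'}=z_{b'}$. For small $\delta$ it is thus at most $3B\,h(e)h(e')$. The Gaussian part contributes at most $2h(e)h(e')$. ∎

The quantities $1/J_{\rm av}$ and $1/J_{\rm wc}$ are continuous functions of $R_x$, and $R_x$ converges uniformly in $x$ in this limit. After a small decrease of the constants, lower bounds for the arrays (9) therefore hold for actual sensors.

The *pair sensor* $\{a,b\}$ has $z_a=1$, $z_b=-1$, and $z=0$ elsewhere. For a policy on pair sensors, put $\deg(k)=\sum_jx_{\{k,j\}}$ and $\deg(U)=\sum_{k\in U}\deg(k)$. If these sensors share the same $\zeta$, and $\zeta_k=\zeta_j$, then
$$R_x(k,j)=\deg(k)+\deg(j)+(2+B)x_{\{k,j\}}.\tag{10}$$

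As a small example, take $M=4$ and all six Gaussian pair sensors, with $\zeta=0$. By (10), the mean of $R_x$ over the pairs is $4/3$ for every policy. Hence $J_{\rm av}\ge3/4$, with equality exactly when every pair has $R_x=4/3$. Summing (10) over $j$ then gives $\deg(k)=1/2$, and so $x_{\{k,j\}}=1/6$. The unique optimal policy uses six sensors. The formula of [1] assigns it the value $2$ instead of $3/4$.

**Theorem 3 (Sharpness).** *There is an absolute constant $c>0$ such that the following statements hold for every $\kappa\ge2$.*

1. *If $M-1\le m\le10^{-4}M^2$, there are $\kappa$-regular sensors for which every policy using at most $m$ sensors has*
$$J\ge\Big(1+\frac{c\kappa M}m\Big)\min J\qquad\text{for both }J=J_{\rm av}\text{ and }J=J_{\rm wc}.$$
2. *If $1\le m-M+2\le(M-1)/2$, there are $\kappa$-regular sensors for which every policy using at most $m$ sensors has*
$$J_{\rm wc}\ge\frac{c\kappa M}{(m-M+2)^2}\min J_{\rm wc}.$$

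*Proof of the first statement.* Let $t$ be the least even integer with $t\ge7200m/M$. Then $t\le M$ and $t\le7204m/M$. Form $\lfloor M/t\rfloor$ groups of $t$ hypotheses, containing $L\ge M/2$ hypotheses in all. Take every pair sensor inside every group. Choose one $\zeta$ that is constant on each group and separates any two hypotheses not in a common group by at least $Z$, where $Z$ is large.

Put $\gamma=(2+B)/(2(t-1))$, so that $\gamma\ge\kappa/(6t)$. By (10), the uniform policy has
$$g^k=\frac{L}{4(1+\gamma)}\tag{11}$$
for each grouped hypothesis. The remaining hypotheses have $g^k\le Z^{-2}$.

Now let $x$ use at most $m$ sensors, and put $\rho_k=1/g^k(x)$. We claim that a group in which $\mu$ sensors are used splits into sets $P$ and $P'$ with
$$|P'|\le6\sqrt\mu,\qquad\sum_{k\in P}\rho_k\le2\deg(P),\qquad\sum_{k\in P'}\rho_k\le2(1+3\gamma)\deg(P').\tag{12}$$

If $\mu>t^2/36$, let $P'$ be the whole group. Bounding each $\rho_k$ by the average of (10) over the other members gives $\sum_{k\in P'}\rho_k\le2(1+\gamma)\deg(P')$.

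If $\mu\le t^2/36$, take a maximal matching among the unused pairs of the group, and let $U$ be the unmatched set. All pairs in $U$ are used and $|U|$ is even, so $|U|\le2\sqrt\mu\le t/3$. The matching thus has at least $t/3\ge|U|$ pairs. Assign to each $k\in U$ a distinct matched pair $\{j_k,j_k'\}$. Averaging over all assignments shows that one of them satisfies
$$\sum_{k\in U}\big(x_{\{k,j_k\}}+x_{\{k,j_k'\}}\big)\le3\deg(U)/t.$$
Let $P'$ be the union of the resulting triples, and let $P$ be the rest of the group. On $P$, bound each $\rho_j$ by (10) at the partner of $j$. On each triple, use (10) along the cycle $k\to j_k\to j_k'\to k$. Since $3(2+B)/t\le6\gamma$, this proves (12).

By the Cauchy–Schwarz inequality, the sets $P'$ together contain at most $6\sqrt{mL/t}\le L/10$ hypotheses. Put $\omega_k=1$ on the sets $P$ and $\omega_k=(1+3\gamma)^{-1}$ on the sets $P'$. The degrees sum to $2$, so (12) gives $\sum_k\omega_k\rho_k\le4$. Summing over the grouped hypotheses and using Cauchy–Schwarz again,
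$$\sum_kg^k(x)\ge\frac14\Big(\sum_k\sqrt{\omega_k}\Big)^2\ge\frac{L^2}4\Big(1-\frac15\min\Big\{1,\frac{3\gamma}2\Big\}\Big)\ge\frac{L^2}{4(1+\gamma)}\Big(1+\frac\gamma2\Big).$$
The last step uses $(1+\gamma)\min\{1,3\gamma/2\}\le5\gamma/2$. Comparing with (11) and taking $Z$ large, both costs exceed those of the uniform policy by a factor of at least $1+\gamma/3$. Finally, $\gamma\ge\kappa M/(6\cdot7204\,m)$.

*Proof of the second statement.* Put $r=m-M+1$ and $H=\lfloor(M-1)/(2(r+1))\rfloor\ge1$. Build a graph on $V$ from $r+1$ cycles of length $2H+1$ that share one vertex, the hub, and are otherwise disjoint. Attach the remaining vertices to the hub as leaves. The graph has $M+r=m+1$ edges. Each edge $e$ receives a sensor of the form (9), with $\zeta=0$:

- If $e$ ends at a leaf, let $z=1$ at that leaf and $z=-1$ elsewhere.
- If $e$ lies on a cycle, let $z$ rise from $-1$ to $1$ in steps of $1/H$ along the path obtained by deleting $e$ from that cycle. Outside the cycle, let $z$ equal its value at the hub.

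Across any edge $e'\ne e$, the vector $z$ of sensor $e$ changes by at most $1/H$ and does not take strictly opposite signs. Hence $D_e(e')\le H^{-2}$. A policy with at most $m$ sensors omits the sensor of some edge $e'$. It has $R_x(e')\le H^{-2}$, and therefore $J_{\rm wc}\ge H^2$.

On the other hand, every pair $k\ne j$ has $D_e(k,j)\ge1+B/4$ for some $e$. If one of the two vertices is a leaf, use its sensor. Otherwise we may assume that $k$ is not the hub. Let $j'=j$ if $j$ lies on the cycle of $k$, and let $j'$ be the hub if not. The shorter arc from $k$ to $j'$ has at most $H$ edges. For a middle edge $e$ of this arc, $z_k$ and $z_j=z_{j'}$ have opposite signs and absolute values at least $1/2$. This gives the stated bound.

The uniform policy thus has $J_{\rm wc}\le(m+1)/(1+B/4)$. The result follows from
$$1+B/4\ge\frac\kappa{12},\qquad H\ge\frac{M-1}{4(r+1)},\qquad m+1\le2M.\qquad∎$$

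Theorems 1–3, together with the necessity of $m\ge M-1$, give the following summary.

**Corollary 1 (Optimal orders).** *Over all sets of $\kappa$-regular sensors, and with absolute implied constants:*

1. *For $M\ge5$, the largest factor by which a budget of $M$ sensors increases the optimal worst case decision time is $\Theta(\kappa M)$.*
2. *For $2M\le m\le10^{-4}M^2$, the largest factor caused by a budget of $m$ sensors is $1+\Theta(\kappa M/m)$, for both the average and the worst case decision times.*
3. *For $0<\varepsilon\le1$, the least budget that guarantees the factor $1+\varepsilon$ is $\Theta(\min\{M^2,\kappa M/\varepsilon\})$, for both costs.*

## VII. CONCLUSIONS

We studied the number of sensors required by stationary randomized policies in sequential hypothesis testing. Exact optimality can require $M(M-1)$ sensors. For regular sensors, a budget of $(1+\alpha)M$ with $0<\alpha\le1$ already comes within a factor $O(\kappa/\alpha)$ of the optimum. For larger budgets, the excess decision time decreases in inverse proportion to the budget.

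Some questions remain open. Our upper and lower bounds on the worst case decision time do not match when $m-M$ is unbounded but $o(M)$. For the average decision time at $m=M$, they place the largest loss only between orders $\kappa$ and $\kappa M$. The constants in Theorem 2 are large, and we have not optimized them. Policies that choose sensors according to past measurements are not treated here.

## REFERENCES

[1] V. Srivastava, K. Plarre, and F. Bullo, "Randomized sensor selection in sequential hypothesis testing," arXiv:0909.1801v1, 2009. Our comments and numbering refer to this version. A journal version appeared in *IEEE Trans. Signal Process.*, 59(5):2342–2354, 2011.

[2] A. Wald, "Sequential tests of statistical hypotheses," *Ann. Math. Statist.*, 16(2), 1945.

[3] C. W. Baum and V. V. Veeravalli, "A sequential procedure for multihypothesis testing," *IEEE Trans. Inf. Theory*, 40(6), 1994.

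[4] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, 30(3), 1959.

[5] M. Naghshvar and T. Javidi, "Sequentiality and adaptivity gains in active hypothesis testing," arXiv:1211.2291, 2012.

[6] C.-Z. Bai, V. Katewa, V. Gupta, and Y.-F. Huang, "A stochastic sensor selection scheme for sequential hypothesis testing with multiple sensors," *IEEE Trans. Signal Process.*, 63(14), 2015.

[7] L. Ye, A. Mitra, and S. Sundaram, "Near-optimal data source selection for Bayesian learning," arXiv:2011.10712, 2020.

[8] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 41(6), 2012.

[9] C. Boutsidis, P. Drineas, and M. Magdon-Ismail, "Near-optimal column-based matrix reconstruction," arXiv:1103.0995, 2011.

[10] I. Newman and Y. Rabinovich, "Finite volume spaces and sparsification," arXiv:1002.3541, 2010.

[11] V. Reis and T. Rothvoss, "Linear-size $\ell_1$ sparsifiers," arXiv:2606.28147, 2026.

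[12] V. Reis and T. Rothvoss, "Linear size sparsifier and the geometry of the operator norm ball," *Proc. SODA*, 2020.

[13] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *Proc. FOCS*, 2012; arXiv:1203.5747.

[14] Z. Karnin and E. Liberty, "Discrepancy, coresets, and sketches in machine learning," *Proc. COLT*, 2019.

[15] L. C. Lau, R. Wang, and H. Zhou, "Spectral sparsification by deterministic discrepancy walk," *Proc. SOSA*, 2025.

[16] M. Thorup and U. Zwick, "Spanners and emulators with sublinear distance errors," *Proc. SODA*, 2006.

[17] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, "Combinatorial algorithms for optimal design," *Proc. COLT*, 2019.

[18] I. D. Berg and I. G. Nikolaev, "Quasilinearization and curvature of Aleksandrov spaces," *Geom. Dedicata*, 133, 2008.

[19] I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. Amer. Math. Soc.*, 44(3), 1938.
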